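\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Betting Proof for Universal Discrete Filtering\\ with Lookahead or Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the estimation, with fixed lookahead or delay, of an unknown source observed through an invertible discrete memoryless channel. Yan, Jeong, Sagan and Weissman showed that every universal Sequential Probability Assignment (SPA) induces an asymptotically optimal filter, by bounding the excess loss in terms of relative entropy. We give a shorter and more elementary proof that treats the causal, delayed and lookahead settings together. The excess loss of the filter is turned into a bet against the SPA, and the expected logarithmic gain of such a bet is at most the relative entropy. The proof rests on the concavity of the logarithm. It gives a stronger bound than the original, and this bound is attained for every delay. We also show that a vanishing relative entropy rate does not suffice when the lookahead grows, however slowly.
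\end{abstract}

\section{Introduction}

A discrete filter observes a finite-alphabet sequence through a memoryless channel and estimates the noise-free symbol $X_t$ from the noisy symbols $Z^{t+k}$. The integer $k$ is a lookahead if positive and a delay if negative. When the law of the source is unknown, one can model the noisy sequence by a sequential probability assignment (SPA) and compute the Bayes filter as though that model were correct. The question is how much loss this substitution adds.

For prediction without noise, bounds on the added loss in terms of relative entropy are classical \cite{MF98,Hut03}. Universal schemes for noisy data have been given in the non-causal setting \cite{DUDE,SW10}, in the causal setting \cite{WOWSM07,MW08}, and recently for unknown channels \cite{FMZ26}. Yan, Jeong, Sagan and Weissman \cite{YJSW25} treated every fixed $k$. Their main result is the universality of the filters induced by universal SPAs \cite[Theorem IV.2]{YJSW25}, and its quantitative form consists of three excess loss bounds \cite[Theorems III.4, III.6, III.7]{YJSW25}.

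Their proof, the only one we know of, compares the true and assumed conditional distributions at each time. It derives formulas for the true posteriors, a perturbation bound for Bayes responses, and two single-letter $\ell_1$ bounds. It then applies Pinsker's inequality, Jensen's inequality and the chain rule for relative entropy. Delay and lookahead each need a further data processing argument.

Our contribution is a proof that never compares conditional distributions. We write the excess loss as the average of bounded functions $G_t$ of the noisy data, each of which has nonpositive conditional mean according to the SPA. Products of the factors $1+\rho G_t$, over suitably spaced times, then have mean at most one according to the SPA. Taking logarithms gives all three bounds. The posterior formulas, the perturbation and $\ell_1$ bounds, Pinsker's inequality, the chain rule and data processing are no longer needed, and no cited result is used in the proof.

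The individual devices are known. The unbiased loss estimate is that of Weissman, Ordentlich, Weinberger, Somekh-Baruch and Merhav \cite{WOWSM07}, and Moon and Weissman \cite{MW09} describe the denoiser of \cite{DUDE} as its minimizer. Weinberger and Ordentlich \cite{WO02} handle delay by interleaving subsequences. Products of the form we use appear in the forecast comparison tests of Henzi and Ziegel \cite[Proposition 3.4]{HZ22}; see also Vovk \cite{Vovk23} for a betting analysis of decisions made several steps ahead. The bound on logarithmic gain goes back to Kelly \cite{Kelly56} and is the easy half of the Donsker--Varadhan formula. Comparing a function with its chord, as in our last step, follows Hoeffding \cite{Hoe63}. What we add is the observation that these devices together prove the theorem of \cite{YJSW25} directly and in a sharp form.

Section~\ref{sec:setting} defines the filters and the loss estimate. Section~\ref{sec:bound} states the excess loss bound. Section~\ref{sec:universal} discusses its tightness and deduces universality, and Section~\ref{sec:conclusion} concludes. The complete proof of the main result is in Appendix~\ref{app:main}. The two tightness examples, which that proof does not use, are in Appendix~\ref{app:tight}.

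\section{Problem Setting}\label{sec:setting}

\subsection{Notation and Definitions}

\begin{itemize}
\item The noise-free, noisy and estimated symbols lie in finite alphabets $\A_X$, $\A_Z$ and $\A_{\hat X}$. We write $Z_i^j=(Z_i,\dots,Z_j)$, which is empty if $j<i$, and $Z^j=Z_1^j$. Functions on an alphabet are column vectors, and $\odot$ is their entrywise product. Logarithms are natural, and $0\ln 0=0$.

\item The source $\mathbf X$ is arbitrary. Given $\mathbf X$, the $Z_t$ are independent with laws $\Pi(X_t,\cdot)$, where the channel matrix $\Pi$ is invertible. The true law and expectation are $P$ and $\E$.

\item The loss is $\Lambda:\A_X\times\A_{\hat X}\to[0,\infty)$, with columns $\lambda_{\hat x}=\Lambda(\cdot,\hat x)$ and largest entry $\Lambda_{\max}$, which we may assume positive. For any real vector $v$, the Bayes response $\hat X_B(v)$ is a symbol $\hat x$ minimizing $\lambda_{\hat x}^\top v$. Ties are broken arbitrarily.

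\item An SPA is a family of conditional distributions $Q(z_t|z^{t-1})$. Their products define a law $Q$ for $\mathbf Z$, with expectation $\E_Q$. This law need not be the output law of any source.
\end{itemize}

Fix an integer $k$. A \emph{filter} is a sequence of estimates $\hat X_t(Z^{t+k})$, and $\hat X^{\rm opt}$ denotes one that minimizes $\E\Lambda(X_t,\hat X_t)$ for every $t$. The \emph{context} $W_t$ consists of the available observations other than $Z_t$. We define it along with two integers $l$ and $m$:
\[
\begin{array}{llll}
k\ge0: & W_t=(Z^{t-1},Z_{t+1}^{t+k}), & l=k, & m=k+1,\\[2pt]
k<0:   & W_t=Z^{t+k},                 & l=0, & m=-k.
\end{array}
\]
A \emph{rule} is a map $s:\A_Z\to\A_{\hat X}$, required to be constant when $k<0$. Every filter can be written as $\hat X_t=S_t(Z_t)$, where the rule $S_t$ is a function of $W_t$.

\begin{definition}[Induced Filter \cite{YJSW25}]
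Let $q_t=Q_{Z_t|W_t}$, chosen arbitrarily on contexts of $Q$-probability zero. The filter induced by $Q$ is $\hat X_t^Q=S_t^Q(Z_t)$, where
\begin{equation}\label{eq:filter}
S_t^Q(z)=
\begin{cases}
\hat X_B\big(\Pi(\cdot,z)\odot\Pi^{-\top}q_t\big), & k\ge0,\\
\hat X_B\big(\Pi^{-\top}q_t\big), & k<0.
\end{cases}
\end{equation}
\end{definition}

In \cite{YJSW25} the vector in the first line is divided by $q_t(z)$. A positive factor does not change the minimizers, and $q_t(Z_t)>0$ almost surely whenever the relative entropy in Theorem~\ref{thm:main} is finite.

\subsection{Properties}

The loss of a rule involves $X_t$, to which $Q$ assigns no law. Following \cite{WOWSM07}, we replace it by a function of $Z_t$. For a rule $s$, let
\[
L_s(x)=\sum_z\Pi(x,z)\Lambda(x,s(z)),\qquad \tilde L_s=\Pi^{-1}L_s .
\]

\begin{lemma}[Estimated Loss]\label{lem:loss}
For every $t$:
\begin{enumerate}
\item[(a)] Every filter satisfies $\E\Lambda(X_t,S_t(Z_t))=\E\tilde L_{S_t}(Z_t)$.
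\item[(b)] The rule $S_t^Q$ minimizes $q_t^\top\tilde L_s$ over all rules $s$.
\end{enumerate}
\end{lemma}

Part (a) is the identity $\Pi\tilde L_s=L_s$. Part (b) follows by moving $\Pi^{-1}$ to the other side of the inner product.

\section{Bounding Excess Loss}\label{sec:bound}

The normalized excess loss of the induced filter is
\[
R_{n,k}=\frac1n\sum_{t=1}^n\E\Big[\Lambda(X_t,\hat X_t^Q)-\Lambda(X_t,\hat X_t^{\rm opt})\Big].
\]
We measure it in units of
\[
B=\Lambda_{\max}\,\max_z\sum_x|\Pi^{-1}(z,x)|.
\]
For $0\le\rho\le1$, let
\[
\psi(\rho)=\frac{1+\rho}2\ln(1+\rho)+\frac{1-\rho}2\ln(1-\rho).
\]

\begin{theorem}[Excess Loss Bound for Lookahead or Delay]\label{thm:main}
For every source, SPA $Q$, integer $k$ and $n\ge1$, we have $0\le R_{n,k}\le B$ and
\begin{equation}\label{eq:sharp}
\psi\Big(\frac{R_{n,k}}B\Big)\le\frac mn\,D(P_{Z^{n+l}}\|Q_{Z^{n+l}}).
\end{equation}
In particular,
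\begin{equation}\label{eq:sqrt}
R_{n,k}\le\sqrt2\,B\,\sqrt{\frac mn\,D(P_{Z^{n+l}}\|Q_{Z^{n+l}})}.
\end{equation}
\end{theorem}

The proof has $m$ gamblers take turns betting that the induced filter will incur more estimated loss than the optimal one. Taking turns ensures that each gambler's earlier bets are determined by the current context. By Lemma~\ref{lem:loss}(b), no bet is favorable under $Q$, so each gambler's expected logarithmic gain under $P$ is at most the relative entropy. By Lemma~\ref{lem:loss}(a), staking the fraction $\rho=R_{n,k}/B$ makes these gains add up to at least $n\psi(\rho)$.

The constant in \cite{YJSW25} is $C_1(\Pi)\Lambda_{\max}$, where $C_1(\Pi)=|\A_X|\max_{z,x}|\Pi^{-1}(z,x)|$. Since $B\le C_1(\Pi)\Lambda_{\max}$, inequality \eqref{eq:sqrt} contains all three bounds of that paper:
\begin{itemize}
\item Causal estimation \cite[Theorem III.4]{YJSW25} is the case $k=0$, with $m=1$.
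\item Delay $d\ge1$ \cite[Theorem III.6]{YJSW25} is the case $k=-d$, with $m=d$.
\item Lookahead $l\ge0$ \cite[Theorem III.7]{YJSW25} is the case $k=l$, with $m=l+1$.
\end{itemize}

\section{Universal Filtering Schemes}\label{sec:universal}

For fixed $k$, Theorem~\ref{thm:main} shows that the excess loss vanishes with the relative entropy rate. We first examine how tight this is, and then apply it to stationary sources.

\subsection{Tightness of the Bound}

Both examples use binary alphabets and Hamming loss.

\begin{proposition}[Equality for Every Delay]\label{prop:delay}
Let the channel be noiseless, so that $B=1$, and let ties be broken in favor of $0$. For every $d\ge1$ and $\rho\in[0,1]$, there are a source and an SPA such that $R_{n,-d}=\rho$ and equality holds in \eqref{eq:sharp} whenever $d$ divides $n$.
\end{proposition}

The source repeats each bit $d$ times, so that one modeling error causes $d$ estimation errors.

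In \cite[Section III-B]{YJSW25} it is asked whether some bound allows the lookahead to grow with $n$ while still vanishing with the relative entropy rate. No such bound holds for all SPAs.

\begin{proposition}[Growing Lookahead]\label{prop:lookahead}
Let the source consist of independent fair bits, and let the channel be binary symmetric with crossover probability $1/4$. For every sequence of nonnegative integers $l_n\to\infty$, there is an SPA $Q$ with $\frac1nD(P_{Z^n}\|Q_{Z^n})\to0$ and $R_{n,l_n}=1/4$ for all $n$.
\end{proposition}

The SPA assumes a false parity bias on long blocks. This costs a constant amount of relative entropy per block, but misleads the filter at every position. The example does not rule out growing lookahead for particular SPAs, such as those based on LZ78.

\subsection{Universality with respect to Stationary Sources}

An SPA $Q$ is \emph{universal} if $\frac1nD(P_{Z^n}\|Q_{Z^n})\to0$ for every stationary law of $\mathbf Z$.

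\begin{theorem}[Universality {\cite[Theorem IV.2]{YJSW25}}]\label{thm:universal}
Let $Q$ be universal, and let $(\mathbf X,\mathbf Z)$ be a stationary input-output pair of the channel $\Pi$. For every integer $k$, the denoisability
\[
\mathbb D(\mathbf X,\mathbf Z,k)=\lim_{n\to\infty}\frac1n\sum_{t=1}^n\E\Lambda(X_t,\hat X_t^{\rm opt})
\]
exists, and
\[
\lim_{n\to\infty}\frac1n\sum_{t=1}^n\E\Lambda(X_t,\hat X_t^Q)=\mathbb D(\mathbf X,\mathbf Z,k).
\]
\end{theorem}

The first limit exists by monotonicity, as noted in \cite{YJSW25}, and Theorem~\ref{thm:main} gives the second.

\section{Conclusion}\label{sec:conclusion}

We proved the excess loss bounds and the universality theorem of \cite{YJSW25} by a single betting argument. It uses one property of the induced filter, namely that it minimizes the estimated loss under the SPA. Lookahead and delay determine only how many gamblers take turns. It remains to determine how fast the lookahead may grow for specific universal SPAs, which by Proposition~\ref{prop:lookahead} requires more than a vanishing relative entropy rate.

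\appendices

\section{Proofs of the Excess Loss Bound and of Universality}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
(a) Given $(X_t,W_t)$, the rule $S_t$ is fixed and $Z_t$ has law $\Pi(X_t,\cdot)$. Since $\Pi\tilde L_s=L_s$, both $\Lambda(X_t,S_t(Z_t))$ and $\tilde L_{S_t}(Z_t)$ have conditional mean $L_{S_t}(X_t)$.

(b) We have
\[
q_t^\top\tilde L_s=(\Pi^{-\top}q_t)^\top L_s
=\sum_z\lambda_{s(z)}^\top\big(\Pi(\cdot,z)\odot\Pi^{-\top}q_t\big).
\]
For $k\ge0$, the rule \eqref{eq:filter} minimizes every term. For $k<0$, a rule is a constant $\hat x$ and the sum equals $\lambda_{\hat x}^\top\Pi^{-\top}q_t$, which \eqref{eq:filter} again minimizes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S_t^{\rm opt}$ be the rules of the optimal filter, and set
\[
G_t=\frac{\tilde L_{S_t^Q}(Z_t)-\tilde L_{S_t^{\rm opt}}(Z_t)}B,
\qquad \rho=\frac{R_{n,k}}B\ge0 .
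\]
The entries of every $L_s$ lie in $[0,\Lambda_{\max}]$, so $|G_t|\le1$ by the definition of $B$. The two parts of Lemma~\ref{lem:loss} give
\begin{equation}\label{eq:two}
\frac1n\sum_{t=1}^n\E G_t=\rho
\qquad\text{and}\qquad
\E_Q[G_t\,|\,W_t]\le0 .
\end{equation}
In particular $\rho\le1$. For $r=1,\dots,m$, define
\[
M_r=\prod_{\substack{1\le t\le n\\ t\equiv r\ (\mathrm{mod}\ m)}}(1+\rho G_t).
\]
The factors are nonnegative. They are positive $P$-almost surely, since $\rho=1$ forces $G_t=1$ $P$-almost surely.

Each $G_u$ is a function of $Z^{u+l}$, which is part of $W_t$ when $u\le t-m$. Hence, if $t$ is the last index in $M_r$, all the earlier factors are functions of $W_t$. Conditioning on $W_t$ and using \eqref{eq:two} shows that deleting the last factor cannot decrease the $Q$-mean. Deleting the factors one at a time gives $\E_QM_r\le1$.

We may assume that $D=D(P_{Z^{n+l}}\|Q_{Z^{n+l}})$ is finite. By the concavity of the logarithm,
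\begin{equation}\label{eq:upper}
\E\ln M_r-D=\E\ln\frac{M_r\,Q(Z^{n+l})}{P(Z^{n+l})}\le\ln\E_QM_r\le0 .
\end{equation}
By concavity again, since $|G_t|\le1$,
\begin{equation}\label{eq:lower}
\ln(1+\rho G_t)\ge\frac{1+G_t}2\ln(1+\rho)+\frac{1-G_t}2\ln(1-\rho).
\end{equation}
Summing \eqref{eq:upper} over $r$, and then using \eqref{eq:lower} and the first part of \eqref{eq:two}, we obtain
\[
mD\ \ge\ \sum_{r=1}^m\E\ln M_r\ =\ \sum_{t=1}^n\E\ln(1+\rho G_t)\ \ge\ n\psi(\rho).
\]
This is \eqref{eq:sharp}. Finally, $\psi(0)=\psi'(0)=0$ and $\psi''(u)=1/(1-u^2)\ge1$ on $[0,1)$. Hence $\psi(\rho)\ge\rho^2/2$, which gives \eqref{eq:sqrt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $e_t=\E\Lambda(X_t,\hat X_t^{\rm opt})$. By stationarity, the optimal map for time $t$, applied to $Z_2^{t+k+1}$, estimates $X_{t+1}$ with expected loss $e_t$. Thus $0\le e_{t+1}\le e_t$, and the averages of the $e_t$ converge. Since $l$ and $m$ are fixed and $Q$ is universal, \eqref{eq:sqrt} gives $R_{n,k}\to0$.
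\end{proof}

\section{Proofs of Tightness}\label{app:tight}

\begin{proof}[Proof of Proposition~\ref{prop:delay}]
Divide time into consecutive blocks of length $d$. Under both $P$ and $Q$, let the sequence be constant on each block, with independent block values. Let each value equal $1$ with probability $(1+\rho)/2$ under $P$ and $1/2$ under $Q$.

The context $Z^{t-d}$ lies in blocks preceding that of $t$. So $q_t$ is uniform, and the induced filter outputs $0$, with expected loss $(1+\rho)/2$. The optimal filter outputs $1$, with expected loss $(1-\rho)/2$. Thus $R_{n,-d}=\rho$. Each block contributes $\psi(\rho)$ to the relative entropy, so $D(P_{Z^n}\|Q_{Z^n})=(n/d)\psi(\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lookahead}]
Divide time into consecutive blocks, giving the block that starts at $i$ the length $1+\min_{j\ge i}l_j$. These lengths tend to infinity. Under $Q$, let the blocks be independent, each having odd parity with probability $3/4$ and being uniform given its parity.

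Under $P$ the $Z_t$ are independent fair bits. A complete block therefore contributes $\frac12\ln\frac43$ to the relative entropy. An incomplete block is uniform under both laws and contributes nothing. There are $o(n)$ complete blocks in $\{1,\dots,n\}$, so $D(P_{Z^n}\|Q_{Z^n})=o(n)$.

Now take $k=l_n$ and $t\le n$. The block containing $t$ starts at some $i\le t$ and ends by $i+l_n$, so $W_t$ contains all its other symbols. Let $a_t$ be the value of $Z_t$ that would make its parity odd. Then $q_t$ gives mass $3/4$ to $a_t$, so $\Pi^{-\top}q_t$ is the point mass at $a_t$. The entries of $\Pi$ are positive, so \eqref{eq:filter} outputs $a_t$ whatever the value of $Z_t$. Under $P$, the bit $X_t$ is independent of $W_t$, and hence of $a_t$. The expected loss is therefore $1/2$, whereas the optimal estimate $Z_t$ has expected loss $1/4$.
\end{proof}

\end{document}
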